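\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Zp}{\mathbb{Z}_{+}}
\newcommand{\mm}{\mathbf{m}}

\title{A Short Proof of Threshold Optimality for Batching with Abandonment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the three threshold theorems of \citet{WP} for discrete-time batching with Bernoulli arrivals, independent abandonment, a linear reward, and positive linear running costs. The first theorem concerns the risk-neutral criterion, with or without discounting. The other two concern undiscounted criteria: the entropic risk-seeking criterion, and a robust risk-averse criterion with a relative-entropy penalty and a capped likelihood ratio. All three rest on one inequality, which bounds the effect of an additional item on the value of waiting one period. This inequality gives both the shape of the threshold objectives and the optimality of stopping above the threshold. The proof also removes the original profitability assumption, extends risk-neutral unimodality to all thresholds, and solves the robust problem by a finite forward recursion.
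\end{abstract}

\section{Introduction}

A firm that consolidates orders or pools perishable goods must decide when to stop waiting. A larger batch spreads the fixed cost of processing over more items. However, waiting items are costly to hold, and some of them are lost before the batch is complete.

\citet{WP} model this decision as an optimal stopping problem for an inventory that gains at most one item per period and loses each item independently. Their main result, Theorems~1--3 of their paper, says that it is optimal to stop when the inventory first reaches a threshold. It covers a risk-neutral criterion, an undiscounted risk-seeking criterion, and an undiscounted regularized risk-averse criterion, and it identifies the optimal thresholds in each case.

Their proof, the only earlier one we know of, treats the criteria separately and uses more than twenty supporting statements. The risk-neutral part uses a weighted-norm contraction, forward differences of all orders, and a log-convexity calculation. The risk-seeking part uses a dynamic programming principle and a coupling of entire excursions. The risk-averse part is built on the risk-neutral one, and it also uses the data-processing inequality, a uniform Foster--Lyapunov estimate, and submartingale convergence.

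We prove the three theorems in full without these tools. Let $Qu(x)$ be the value of waiting one period with $x$ items and then receiving $u$ of the new inventory. Let $c$ be the holding cost, and write $\Delta u(x)=u(x+1)-u(x)$. Comparing $x+1$ items with $x$ items gives, under each criterion,
\begin{equation}\label{eq:key}
\Delta(Qu)(x)\le\max\{0,\Delta u(0),\dots,\Delta u(x+1)\}-c .
\end{equation}
Wang and Pang use this comparison, once for each criterion, to bound the increments of the value function by the per-item reward. Our observation is that the local form \eqref{eq:key} can also be applied to a solution of $h=Qh$. The left side is then $\Delta h(x)$, so the inequality forces each nonnegative increment of $h$ to be followed by a larger one. This replaces all the curvature calculations. It also lets us construct the value function directly and then verify it, with no prior study of the Bellman equation.

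The argument gives slightly more than the original theorems. It needs no profitability assumption, and it shows that the risk-neutral objective is strictly unimodal over all thresholds. It also solves the regularized risk-averse problem by finitely many scalar equations, one per inventory level, whereas Wang and Pang rely on value iteration. We do not revisit their comparison across risk regimes or their extension to repeated clearing.

\subsection{Literature Review}

\noindent{\it Batching and Clearing.}
Threshold rules for dispatching and batch service go back to \citet{Ross} and \citet{DS}, and \citet{LBNS} study batching with impatient jobs. The model and the three theorems considered here are due to \citet{WP}. We also keep several of their devices: the accumulation functions, the one-item coupling, the level-counting bound behind \eqref{eq:envelope}, and the form of the candidate value function in their risk-neutral verification. The largest-maximizer argument that we use for uniqueness is the usual discrete maximum principle, which they use in their analysis of the robust game.

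\medskip
\noindent{\it One-Sided Optimal Stopping.}
Verification by a superharmonic majorant is classical \citep{Shiryaev}. Locating the boundary by comparing the reward with a harmonic function is the method of \citet{BL}; see \citet{KM} for a geometric approach under nonlinear expectations. \citet{CI} and, with running costs, \citet{CS} prove threshold optimality under sign and monotonicity hypotheses on the gain from waiting for a new maximum. Step~2 of Section~\ref{sec:proof12} derives a single-crossing property of this kind from \eqref{eq:key}. Forward recursion for skip-free control problems appears in \citet{WS}. Our risk-averse construction enlarges the continuation region step by step, as do the algorithms of \citet{Irle} and \citet{MV} for ordinary expectations.

\medskip
\noindent{\it Risk-Sensitive Control.}
Describing a dynamic criterion by a one-step risk mapping is standard \citep{Rus}. Divergence-penalized expectations, of which the risk-averse mapping below is an example, are studied by \citet{BT}. We prove the few properties that we need, and no result from the works above is used without proof.

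\subsection{Organization of the Paper}
Section~\ref{sec:model} gives the model and states the three theorems. Section~\ref{sec:onestep} proves \eqref{eq:key} and draws two consequences. Section~\ref{sec:proof12} proves Theorems~\ref{thm:RN} and~\ref{thm:RS} together, Section~\ref{sec:proof3} proves Theorem~\ref{thm:RA}, and Section~\ref{sec:conclusion} concludes. Three routine lemmas are proved in the Appendix.

\section{Model and Results}\label{sec:model}

\subsection{Problem Formulation}

Fix $p,q\in(0,1)$, constants $\alpha,\beta,c,\gamma>0$, and a discount factor $\delta\in(0,1]$. Intervals of states are understood as subsets of $\Zp=\{0,1,\dots\}$.

\medskip
\noindent{\it State dynamics.}
The inventory evolves by $X_{t+1}=X_t-A_t+D_t$. Given the past and $X_t=x$, the pair $(A_t,D_t)$ of abandonments and arrivals has the law of $(A^x,D)$, where $A^x\sim\operatorname{Binomial}(x,p)$ and $D\sim\operatorname{Bernoulli}(q)$ are independent. We realize this pair on $\Omega_x:=\{0,\dots,x\}\times\{0,1\}$. The next state $\hat X_x:=x-A^x+D$ has support exactly $[0,x+1]$.

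\medskip
\noindent{\it Policies.}
Let $\mathfrak T$ be the set of almost surely finite stopping times of $\{X_t\}$. The policy with threshold $\theta\in\Zp$ stops at $\tau_\theta:=\inf\{t\ge0:X_t\ge\theta\}$. Each of the finitely many states below $\theta$ has a positive probability of moving up, so $\tau_\theta\in\mathfrak T$. If $X_0\le\theta$, then $X_{\tau_\theta}=\theta$. We call $\theta$ \emph{optimal} if $\tau_\theta$ is optimal in $\mathfrak T$ from every initial state. The proofs show that any other threshold already fails from state $0$.

\medskip
\noindent{\it Rewards and costs.}
Stopping at $x$ earns $S(x):=\beta x-\alpha$. The accumulated cost and the total reward are
\[
L_n:=\sum_{t<n}\delta^t(cX_t+\delta\gamma A_t),\qquad
\mathcal R(\tau):=\delta^\tau S(X_\tau)-L_\tau .
\]
A chain started at $x$ visits every level of $[x,X_\tau)$ before time $\tau$, so $L_\tau\ge\delta^\tau c\sum_{x\le y<X_\tau}y$. Hence
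\begin{equation}\label{eq:envelope}
\mathcal R(\tau)\le b_x-\tfrac12L_\tau,\qquad
b_x:=\max_{z\in\Zp}\Bigl\{\beta z-\frac c2\sum_{x\le y<z}y\Bigr\}\in[0,\infty).
\end{equation}
In particular, $\mathcal R(\tau)$ is bounded above, and the expectations below are well defined.

\medskip
\noindent{\it One-step operators.}
Each criterion evaluates a random variable $Z$ on a finite probability space by a certainty equivalent $\rho$:
\begin{align*}
\rho_{rn}(Z)&:=\E[Z], &&\delta\in(0,1];\\
\rho_{rs}(Z)&:=\eta^{-1}\log\E[e^{\eta Z}], &&\delta=1,\ \eta>0;\\
\rho_{ra}(Z)&:=\inf\bigl\{\E[mZ-\eta^{-1}m\log m]:0\le m\le\kappa,\ \E[m]=1\bigr\}, &&\delta=1,\ \eta<0,\ \kappa>1.
\end{align*}
Here $m$ is a likelihood ratio, $0\log0=0$, and $\E[m\log m]$ is the relative entropy. Atoms of probability zero are discarded. For the criterion under discussion and $u:\Zp\to\mathbb R$, put
\[
Qu(x):=-cx+\rho\bigl(\delta[u(\hat X_x)-\gamma A^x]\bigr),\qquad
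\mathcal Tu:=\max\{S,Qu\}.
\]
The Bellman equation is $u=\mathcal Tu$. We call $u$ \emph{harmonic} on a set if $Qu=u$ there, and simply harmonic if this holds on $\Zp$.

\subsection{The Risk-Neutral Criterion}

Define
\[
J_{rn}(x,\tau):=\E_x[\mathcal R(\tau)],\qquad
V_{rn}(x):=\sup_{\tau\in\mathfrak T}J_{rn}(x,\tau),\qquad
v_{rn}(\theta):=J_{rn}(0,\tau_\theta).
\]
With $\mathcal C:=c+\delta\gamma p$, the accumulation functions $f$ and $g$ are given by $f(0)=0$, $g(0)=1$, and
\begin{equation}\label{eq:fg}
f(x)=-\mathcal Cx+\delta\,\E[f(\hat X_x)],\qquad g(x)=\delta\,\E[g(\hat X_x)],\qquad x\ge0 .
\end{equation}
Lemma~\ref{lem:recursions} shows that they are well defined. Let $\Theta_+:=\{\theta:S(\theta)-f(\theta)>0\}$.

\begin{theorem}[Risk-neutral criterion]\label{thm:RN}
Let $\delta\in(0,1]$.
\begin{enumerate}
\item[(i)] The index $\theta^*_{rn}:=\min\{\theta:\Delta v_{rn}(\theta)\le0\}$ is finite, and $\Delta v_{rn}(\theta)<0$ for every $\theta>\theta^*_{rn}$. Thus $v_{rn}$ is strictly unimodal on $\Zp$. If $\Theta_+$ is nonempty, then it is finite and contains $\theta^*_{rn}$.
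\item[(ii)] If $\delta=1$, then $v_{rn}(\theta)\to-\infty$ as $\theta\to\infty$. If $\delta<1$, then
\[
\lim_{\theta\to\infty}v_{rn}(\theta)=-C_\infty,\qquad
C_\infty:=\frac{\delta q\,\mathcal C}{(1-\delta)(1-\delta(1-p))}.
\]
\item[(iii)] The threshold $\theta^*_{rn}$ is optimal, $\theta^*_{rn}+1$ is optimal exactly when $\Delta v_{rn}(\theta^*_{rn})=0$, and no other threshold is optimal. The function $V_{rn}=J_{rn}(\cdot,\tau_{\theta^*_{rn}})$ solves the Bellman equation, $\{x:V_{rn}(x)=S(x)\}=[\theta^*_{rn},\infty)$, and $V_{rn}(0)=v_{rn}(\theta^*_{rn})=\max_\theta v_{rn}(\theta)$.
\end{enumerate}
\end{theorem}

\subsection{The Risk-Seeking Criterion}

Let $\delta=1$ and $\eta>0$. Define
\[
J_{rs}(x,\tau):=\eta^{-1}\log\E_x[e^{\eta\mathcal R(\tau)}],\qquad
V_{rs}(x):=\sup_{\tau\in\mathfrak T}J_{rs}(x,\tau),\qquad
v_{rs}(\theta):=J_{rs}(0,\tau_\theta).
\]
Let $f_{rs}$ be the harmonic function with $f_{rs}(0)=0$, which exists and is unique by Lemma~\ref{lem:recursions}. The recurrences by which \citet{WP} define $f$, $g$, and $f_{rs}$ are \eqref{eq:fg} and $Qf_{rs}(x)=f_{rs}(x)$, solved for the value at $x+1$.

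\begin{theorem}[Risk-seeking criterion]\label{thm:RS}
Let $\delta=1$ and $\eta>0$.
\begin{enumerate}
\item[(i)] For every $\theta\ge0$, $\Delta^2v_{rs}(\theta)\le-c$.
\item[(ii)] The index $\theta^*_{rs}:=\min\{\theta:\Delta f_{rs}(\theta)\ge\beta\}$ satisfies $1\le\theta^*_{rs}\le\lceil\beta/c\rceil$.
\item[(iii)] The threshold $\theta^*_{rs}$ is optimal, $\theta^*_{rs}+1$ is optimal exactly when $\Delta f_{rs}(\theta^*_{rs})=\beta$, and no other threshold is optimal. Moreover, $V_{rs}(0)=v_{rs}(\theta^*_{rs})=\max_\theta v_{rs}(\theta)$.
\end{enumerate}
\end{theorem}

\subsection{The Regularized Risk-Averse Criterion}

Let $\delta=1$, $\eta<0$, and $\kappa>1$. Let $\mathcal M(x)$ be the set of functions $m:\Omega_x\to[0,\kappa]$ with nominal mean one. An adversarial strategy $\mm=(m_t)_{t\ge0}$ selects $m_t\in\mathcal M(X_t)$ as a function of $X_0,\dots,X_t$, and $(A_t,D_t)$ is then drawn with likelihood ratio $m_t$. We write $\Pp^{\mm}_x$ and $\E^{\mm}_x$ for the resulting law and expectation. The payoffs are
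\[
r(x,m):=-cx-\E[\gamma mA^x+\eta^{-1}m\log m],\qquad
R_N(\tau):=\sum_{t<\tau\wedge N}r(X_t,m_t)+S(X_{\tau\wedge N}),
\]
\[
J_{ra}(x,\tau,\mm):=\liminf_{N\to\infty}\E^{\mm}_x[R_N(\tau)].
\]
The decision maker maximizes $\inf_{\mm}J_{ra}(x,\tau,\mm)$ over $\tau\in\mathfrak T$. Let $\mathcal U$ be the class of functions $u$ for which there is a constant $K$ with $S(x)\le u(x)\le\beta x+K$ for all $x$.

\begin{theorem}[Regularized risk-averse criterion]\label{thm:RA}
Let $\delta=1$, $\eta<0$, and $\kappa>1$.
\begin{enumerate}
\item[(i)] The operator $\mathcal T$ has exactly one fixed point $V_{ra}$ in $\mathcal U$, and $\mathcal T^nS\uparrow V_{ra}$ pointwise.
\item[(ii)] The game has value $V_{ra}$: for every $x$,
\[
V_{ra}(x)=\sup_{\tau\in\mathfrak T}\inf_{\mm}J_{ra}(x,\tau,\mm)=\inf_{\mm}\sup_{\tau\in\mathfrak T}J_{ra}(x,\tau,\mm).
\]
The threshold $\theta^*_{ra}:=\min\{x:V_{ra}(x)=S(x)\}$ is optimal, and $1\le\theta^*_{ra}\le\lceil\beta/c\rceil$. The threshold $\theta^*_{ra}+1$ is optimal exactly when $QV_{ra}(\theta^*_{ra})=S(\theta^*_{ra})$, and no other threshold is optimal.
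\item[(iii)] For each $x$, the infimum defining $QV_{ra}(x)$ has the unique minimizer
\[
m^*_x(a,d)=\min\bigl\{\kappa,\ \lambda_xe^{\eta[V_{ra}(x-a+d)-\gamma a]}\bigr\},\qquad(a,d)\in\Omega_x,
\]
where $\lambda_x>0$ makes the mean equal to one. The worst-case law therefore charges every atom.
\end{enumerate}
\end{theorem}

\begin{remark}
\citet{WP} prove Theorems~\ref{thm:RN} and~\ref{thm:RA} under the profitability assumption $\Theta_+\ne\emptyset$, and they assert the strict decrease in Theorem~\ref{thm:RN}(i) for $\theta\le\max\Theta_+$. The statements above contain theirs.
\end{remark}

\section{The One-Step Inequality}\label{sec:onestep}

This section applies to all three criteria. It uses only the properties in Lemma~\ref{lem:rho}(ii). That lemma is proved in Appendix~\ref{app:proofs}.

\begin{lemma}[Certainty equivalents]\label{lem:rho}
\leavevmode
\begin{enumerate}
\item[(i)] The infimum defining $\rho_{ra}(Z)$ has the unique minimizer $m^*=\min\{\kappa,\lambda e^{\eta Z}\}$, where $\lambda>0$ is the unique number with $\E[m^*]=1$.
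\item[(ii)] For each criterion, $\rho(Z)$ depends only on the law of $Z$, $\rho(0)=0$, and $\rho(Z+a)=\rho(Z)+a$ for constants $a$. If $Z\le Z'$ and $Z\ne Z'$, then $\rho(Z)<\rho(Z')$.
\end{enumerate}
\end{lemma}

It follows that $Qu(x)$ depends only on $u(0),\dots,u(x+1)$ and is strictly increasing in each of these values. Also $Q(u+a)=Qu+\delta a$. Together these facts show that $Qu(x)$ is continuous in those values and that
\begin{equation}\label{eq:upper}
Qu(x)\le-cx+\delta\max_{y\le x+1}u(y).
\end{equation}

\begin{lemma}[One additional item]\label{lem:key}
Inequality \eqref{eq:key} holds for every $u:\Zp\to\mathbb R$ and every $x\ge0$.
\end{lemma}

\begin{proof}
Let $\mu\ge0$ be the maximum in \eqref{eq:key}. Since $\rho$ depends only on laws, we may take $A^{x+1}=A^x+B$, with $B\sim\operatorname{Bernoulli}(p)$ independent of $(A^x,D)$. Then
\[
[u(\hat X_{x+1})-\gamma A^{x+1}]-[u(\hat X_x)-\gamma A^x]=
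\begin{cases}-\gamma,&B=1,\\ \Delta u(\hat X_x),&B=0.\end{cases}
\]
Both values are at most $\mu$, because $\hat X_x\le x+1$. Hence $Qu(x+1)-Qu(x)\le\delta\mu-c\le\mu-c$.
\end{proof}

\begin{corollary}[Convexity]\label{cor:convex}
If $h$ is harmonic and $\Delta h(x)\ge0$, then $\Delta h(y+1)\ge\Delta h(y)+c$ for all $y\ge x$.
\end{corollary}

\begin{proof}
Call $y$ a \emph{record} if $\Delta h(y)=\max\{0,\Delta h(0),\dots,\Delta h(y)\}$. The first state with a nonnegative increment is a record, and it is at most $x$. At a record $y$, inequality \eqref{eq:key} reads
\[
\Delta h(y)+c\le\max\{\Delta h(y),\Delta h(y+1)\}.
\]
Thus $\Delta h(y+1)\ge\Delta h(y)+c$, and $y+1$ is again a record.
\end{proof}

\begin{corollary}[Pasting]\label{cor:paste}
Suppose that $Qu=u$ and $\Delta u<\beta$ on $[0,\theta)$, that $u=S$ on $[\theta,\infty)$, and that $Qu(\theta)\le S(\theta)$. Then $u>S$ on $[0,\theta)$ and $Qu<S$ on $(\theta,\infty)$. In particular, $u=\mathcal Tu$.
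\end{corollary}

\begin{proof}
On $[0,\theta]$, the difference $u-S$ decreases strictly to zero. Every increment of $u$ is at most $\beta$, so \eqref{eq:key} gives $\Delta(Qu-S)\le-c$.
\end{proof}

\section{Proof of Theorems~\ref{thm:RN} and~\ref{thm:RS}}\label{sec:proof12}

We treat the risk-neutral and risk-seeking criteria together and drop the subscripts from $J$, $V$, and $v$. In the risk-seeking case, $f$ stands for $f_{rs}$ and $g\equiv1$. Lemma~\ref{lem:recursions} supplies a family of harmonic functions, and Lemma~\ref{lem:verification} is the usual martingale verification. Both are proved in Appendix~\ref{app:proofs}.

\begin{lemma}[Accumulation functions]\label{lem:recursions}
The functions $f$ and $g$ are uniquely defined, $g\ge1$, and $f+ag$ is harmonic for every $a\in\mathbb R$. If $\delta=1$, then $g\equiv1$ and $\Delta f(0)=0$.
\end{lemma}

\begin{lemma}[Verification]\label{lem:verification}
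\leavevmode
\begin{enumerate}
\item[(i)] If $u=\mathcal Tu$, then $J(x,\tau)\le u(x)$ for all $x$ and all $\tau\in\mathfrak T$.
\item[(ii)] If $u$ is harmonic on $[0,\theta)$ and equals $S$ on $[\theta,\infty)$, then $J(\cdot,\tau_\theta)=u$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:RN} and~\ref{thm:RS}]
\emph{Step 1: The value of a threshold.}
For $\theta\in\Zp$, let $h_\theta=f+ag$, with $a$ chosen so that $h_\theta(\theta)=S(\theta)$. Let $W_\theta$ equal $h_\theta$ on $[0,\theta]$ and $S$ on $[\theta,\infty)$. Then $W_\theta$ is harmonic on $[0,\theta)$, so $W_\theta=J(\cdot,\tau_\theta)$ by Lemma~\ref{lem:verification}(ii). Evaluating at $0$ gives $a=v(\theta)$. Therefore
\[
v=\frac{S-f}{g},\qquad h_\theta(y)-S(y)=g(y)\bigl(v(\theta)-v(y)\bigr)\quad\text{for all }y.
\]
Taking $y=\theta+1$ and, for $\theta\ge1$, $y=\theta-1$, we obtain
\begin{equation}\label{eq:slopes}
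\beta-\Delta h_\theta(\theta)=g(\theta+1)\,\Delta v(\theta),\qquad
\beta-\Delta h_\theta(\theta-1)=g(\theta-1)\,\Delta v(\theta-1).
\end{equation}

\smallskip
\noindent\emph{Step 2: Unimodality.}
By \eqref{eq:slopes} and Corollary~\ref{cor:convex}, for $\theta\ge1$,
\[
\Delta v(\theta-1)\le0\ \Longrightarrow\ \Delta h_\theta(\theta-1)\ge\beta\ \Longrightarrow\ \Delta h_\theta(\theta)>\beta\ \Longrightarrow\ \Delta v(\theta)<0 .
\]
To see that some increment of $v$ is nonpositive, take $\theta\ge\max\{\alpha/\beta,\beta/c\}$. Since $S(\theta)\ge0$ and costs are nonnegative, $h_\theta(y)=J(y,\tau_\theta)\le S(\theta)$ for $y\le\theta$. If $\Delta v(\theta)$ were positive, then $h_\theta(\theta+1)<S(\theta)+\beta$, and \eqref{eq:upper} would give the contradiction
\[
S(\theta)=Qh_\theta(\theta)<-c\theta+\delta\bigl(S(\theta)+\beta\bigr)\le S(\theta).
\]
So $\theta^*:=\min\{\theta:\Delta v(\theta)\le0\}$ is finite, and $\Delta v<0$ on $(\theta^*,\infty)$.

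\smallskip
\noindent\emph{Step 3: Optimality.}
Write $h=h_{\theta^*}$ and $W=W_{\theta^*}$. By \eqref{eq:slopes}, $\Delta h(\theta^*)\ge\beta$. Hence $W\le h$ on $[0,\theta^*+1]$, and
\[
QW(\theta^*)\le Qh(\theta^*)=S(\theta^*).
\]
Also $\Delta h<\beta$ on $[0,\theta^*)$. Otherwise Corollary~\ref{cor:convex} would give $\Delta h(\theta^*-1)\ge\beta$, that is, $\Delta v(\theta^*-1)\le0$. Corollary~\ref{cor:paste} now shows that $W=\mathcal TW$ and $\{W=S\}=[\theta^*,\infty)$. By Lemma~\ref{lem:verification}(i), $V\le W=J(\cdot,\tau_{\theta^*})\le V$. Thus $V=W$, the threshold $\theta^*$ is optimal, and $V(0)=v(\theta^*)=\max v$.

By Step~2, the only other possible maximizer of $v$ is $\theta^*+1$, and it is one exactly when $\Delta v(\theta^*)=0$. In that case $h_{\theta^*+1}=h$, so $W_{\theta^*+1}=W$ and $\theta^*+1$ is optimal from every state.

\smallskip
\noindent\emph{Step 4: The remaining assertions.}
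Let $\delta=1$. Then $v=S-f$ and $\Delta f(0)=0$. Corollary~\ref{cor:convex} gives $\Delta^2f\ge c$, and hence $\Delta f(\theta)\ge c\theta$. It follows that $\Delta^2v\le-c$, that $v(\theta)\to-\infty$, and that $\theta^*=\min\{\theta:\Delta f(\theta)\ge\beta\}$ lies in $[1,\lceil\beta/c\rceil]$. With Step~3, this proves Theorem~\ref{thm:RS}.

Let $\delta<1$. Then $v(\theta)=S(\theta)\E_0[\delta^{\tau_\theta}]-\E_0[L_{\tau_\theta}]$ and $\tau_\theta\ge\theta$. Since $\E_0[X_t]=q\sum_{s<t}(1-p)^s$,
\[
\lim_{\theta\to\infty}v(\theta)=-\E_0[L_\infty]=-\mathcal C\sum_{t\ge0}\delta^t\,\E_0[X_t]=-C_\infty .
\]
Finally, for every $\delta\in(0,1]$ the set $\Theta_+=\{v_{rn}>0\}$ is finite by these limits. If it is nonempty, it contains the maximizer $\theta^*_{rn}$. This completes the proof of Theorem~\ref{thm:RN}.
\end{proof}

\section{Proof of Theorem~\ref{thm:RA}}\label{sec:proof3}

Here we build a harmonic function only for as long as its increments stay below $\beta$, which is all that Corollary~\ref{cor:paste} requires. Strict monotonicity of $Q$ then gives uniqueness. It also shows that the adversary cannot gain by keeping the inventory below the optimal threshold forever.

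\begin{proof}[Proof of Theorem~\ref{thm:RA}]
\emph{Step 1: Construction.}
Put $h(0)=0$, and suppose that $h$ has been defined and is nondecreasing on $[0,x]$. Let $\psi_x(d)$ be the value of $Qh(x)-h(x)$ when $h(x+1)$ is set to $h(x)+d$. The function $\psi_x$ is continuous and strictly increasing, and \eqref{eq:upper} gives
\[
\psi_x(d)\le d-cx,\qquad d\ge0 .
\]
If $\psi_x(\beta)>0$, then $\psi_x$ has a unique root $d\in[0,\beta)$; set $h(x+1)=h(x)+d$ and continue. If $\psi_x(\beta)\le0$, halt and set $\theta^*=x$. The displayed bound gives $\theta^*\le\lceil\beta/c\rceil$, and $\psi_0(\beta)=\rho(\beta D)>0$ gives $\theta^*\ge1$.

Let $V=h+S(\theta^*)-h(\theta^*)$ on $[0,\theta^*]$ and $V=S$ on $[\theta^*,\infty)$. Then $QV=V$ and $\Delta V<\beta$ on $[0,\theta^*)$, and $QV(\theta^*)-S(\theta^*)=\psi_{\theta^*}(\beta)\le0$. By Corollary~\ref{cor:paste}, $V$ is a fixed point of $\mathcal T$ in $\mathcal U$, with
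\begin{equation}\label{eq:strict}
V>S\ \text{ on }[0,\theta^*),\qquad QV<S=V\ \text{ on }(\theta^*,\infty).
\end{equation}

\smallskip
\noindent\emph{Step 2: Uniqueness.}
Let $u,w\in\mathcal U$ be fixed points. If $u(x)>w(x)$, then by \eqref{eq:upper}
\[
S(x)<u(x)=Qu(x)\le-cx+\beta(x+1)+K,
\]
so $cx<\alpha+\beta+K$. Thus $\{u>w\}$ is finite. Suppose that it is nonempty. Let $\mu>0$ be the maximum of $u-w$, and let $x$ be the largest state attaining it. Then $u\le w+\mu$, with strict inequality at $x+1$, and so
\[
u(x)=Qu(x)<Qw(x)+\mu\le w(x)+\mu=u(x).
\]
This contradiction gives $u\le w$, and $u=w$ by symmetry.

The iterates $\mathcal T^nS$ increase and stay below $V$, because $\mathcal T$ is monotone and $S\le\mathcal TS\le V$. By continuity their limit is a fixed point in $\mathcal U$, so it is $V$. This proves (i), with $V_{ra}=V$ and $\theta^*_{ra}=\theta^*$. Part~(iii) is Lemma~\ref{lem:rho}(i) with $Z=V(\hat X_x)-\gamma A^x$.

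\smallskip
\noindent\emph{Step 3: The upper bound in the game.}
By the definition of $Q$, we have $r(y,m)+\E[m\,u(\hat X_y)]\ge Qu(y)$ for every function $u$ and every $m\in\mathcal M(y)$. Summing along the path gives, for all $\tau$ and $\mm$,
\begin{equation}\label{eq:telescope}
\E^{\mm}_x[R_N(\tau)]\ge u(x)+\E^{\mm}_x\Bigl[\sum_{t<\tau\wedge N}(Qu-u)(X_t)+(S-u)(X_{\tau\wedge N})\Bigr].
\end{equation}
All variables here take finitely many values. Equality holds for $u=V$ and the strategy $\mm^*=(m^*_{X_t})_{t\ge0}$. In that case every term in the bracket is nonpositive, so
\begin{equation}\label{eq:saddle}
J_{ra}(x,\tau,\mm^*)\le V(x)\qquad\text{for all }x\text{ and }\tau .
\end{equation}

Call $\theta$ a \emph{candidate} if $V$ is harmonic on $[0,\theta)$ and $V(\theta)=S(\theta)$. By \eqref{eq:strict}, the candidates are $\theta^*$ and, exactly when $QV(\theta^*)=S(\theta^*)$, also $\theta^*+1$. Suppose that $\theta$ is not a candidate. Under $\Pp^{\mm^*}_0$, the path begins with $0,1,\dots,\theta$ with positive probability, by (iii). On this event, the bracket in \eqref{eq:telescope} with $u=V$ and $\tau=\tau_\theta$ equals the same negative number for all $N\ge\theta$. Hence $J_{ra}(0,\tau_\theta,\mm^*)<V(0)$.

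\smallskip
\noindent\emph{Step 4: The lower bound in the game.}
Let $\theta$ be a candidate, and fix $x$ and $\mm$. In view of Step~3, part~(ii) follows once we show that $J_{ra}(x,\tau_\theta,\mm)\ge V(x)$, since this and \eqref{eq:saddle} make $(\tau_\theta,\mm^*)$ a saddle point. Taking $u=V$ in \eqref{eq:telescope} gives
\[
\E^{\mm}_x[R_N(\tau_\theta)]\ge V(x)-\|V-S\|_\infty\,\Pp^{\mm}_x(\tau_\theta>N).
\]
This suffices if $\tau_\theta$ is finite $\Pp^{\mm}_x$-almost surely.

Otherwise we perturb $V$. Put $\varepsilon_\theta=1$ and, for $y=\theta-1,\dots,0$, define
\[
\varepsilon_y:=\tfrac12\Bigl[Q\bigl(V+\varepsilon_{y+1}\mathbf 1_{\{y+1\}}\bigr)(y)-V(y)\Bigr].
\]
Each $\varepsilon_y$ is positive, because $QV(y)=V(y)$ and $Q$ is strictly monotone. Let $w:=V+\sum_{y\le\theta}\varepsilon_y\mathbf 1_{\{y\}}$. For $y<\theta$, monotonicity gives $Qw(y)\ge V(y)+2\varepsilon_y=w(y)+\varepsilon_y$. Taking $u=w$ in \eqref{eq:telescope}, we find
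\[
\E^{\mm}_x[R_N(\tau_\theta)]\ge w(x)-\|w-S\|_\infty+N\,\Pp^{\mm}_x(\tau_\theta=\infty)\min_{y\le\theta}\varepsilon_y .
\]
The right side tends to $+\infty$, so $J_{ra}(x,\tau_\theta,\mm)\ge V(x)$ in this case too.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The three threshold theorems have a common cause. An additional item costs $c$ per period to hold, and it either abandons or raises the next inventory by one. Inequality \eqref{eq:key} records this fact, and its proof uses only law invariance, monotonicity, and the behavior of the certainty equivalent under added constants. In the risk-averse problem, the entropy penalty makes the worst-case likelihood ratio positive, which is why $Q$ is strictly monotone. No drift estimate from the cap is needed.

The proof is also constructive. Step~1 of Section~\ref{sec:proof3} determines the regularized risk-averse threshold and value function from at most $\lceil\beta/c\rceil$ monotone scalar equations on $[0,\beta]$. Each evaluation of $\psi_x$ requires the normalizing constant of Lemma~\ref{lem:rho}(i). All three problems can therefore be solved by one forward pass over the inventory levels.

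\appendix
\section{Supporting Proofs}\label{app:proofs}

\subsection{Proof for Section~\ref{sec:onestep}}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
(i) The map $\lambda\mapsto\E[\min\{\kappa,\lambda e^{\eta Z}\}]$ rises continuously from $0$ to $\kappa>1$, and it is strictly increasing until it reaches $\kappa$. So $\lambda$ exists and is unique. Put $k=-1/\eta>0$. For fixed $z$, the function
\[
m\mapsto mz+km\log m-k(1+\log\lambda)m
\]
has the strictly increasing derivative $z+k\log(m/\lambda)$. Its unique minimizer on $[0,\kappa]$ is therefore $\min\{\kappa,\lambda e^{\eta z}\}$. Apply this on each atom and take expectations. The last term has the same expectation for every feasible $m$, so $m^*$ is the unique minimizer.

(ii) The claims are immediate for $\rho_{rn}$ and $\rho_{rs}$. For $\rho_{ra}$, the number $\lambda$ depends only on the law of $Z$, and hence so does $\rho_{ra}(Z)=\E[m^*Z+km^*\log m^*]$. If $Z=0$, then $m^*=1$, so $\rho_{ra}(0)=0$. Adding a constant to $Z$ adds it to the objective, since $\E[m]=1$. Finally, let $Z\le Z'$ with $Z\ne Z'$, and let $m'>0$ be the minimizer for $Z'$. Using $m'$ as a trial ratio for $Z$ gives $\rho_{ra}(Z)\le\rho_{ra}(Z')-\E[m'(Z'-Z)]<\rho_{ra}(Z')$.
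\end{proof}

\subsection{Proofs for Section~\ref{sec:proof12}}

\begin{proof}[Proof of Lemma~\ref{lem:recursions}]
In the risk-neutral case, each equation in \eqref{eq:fg} is linear in the value at $x+1$, with coefficient $\delta q(1-p)^x>0$. This determines $f$ and $g$, and linearity shows that $f+ag$ is harmonic. Suppose that $g$ is nondecreasing on $[0,x]$, so that $g(x)\ge1$. If $g(x+1)<g(x)$, then $\delta\E[g(\hat X_x)]<g(x)$, contrary to \eqref{eq:fg}. Thus $g$ is nondecreasing and $g\ge1$. For $\delta=1$, the constant $1$ solves the equation for $g$.

In the risk-seeking case, suppose that $f$ has been defined and is nondecreasing on $[0,x]$. The quantity $Qf(x)$ is continuous and strictly increasing in $f(x+1)$. By \eqref{eq:upper}, it is at most $f(x)$ when $f(x+1)=f(x)$. Since $\eta>0$, it tends to $\infty$ with $f(x+1)$. So exactly one value of $f(x+1)$ solves $Qf(x)=f(x)$, and this value is at least $f(x)$. The functions $f+a$ are harmonic because $Q(f+a)=Qf+a$.

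In both cases, if $\delta=1$, the equation at $0$ is $\rho(f(D))=0$, whose solution is $f(1)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:verification}]
Let $\varphi(z)=z$ in the risk-neutral case and $\varphi(z)=e^{\eta z}$ in the risk-seeking case, so that $\varphi(J(x,\tau))=\E_x[\varphi(\mathcal R(\tau))]$. Put $M_n:=\delta^nu(X_n)-L_n$, which takes finitely many values. The definition of $Q$ gives
\[
\E_x\bigl[\varphi(M_{n+1})\,\big|\,(A_t,D_t)_{t<n}\bigr]=\varphi\bigl(\delta^nQu(X_n)-L_n\bigr).
\]

(i) Since $Qu\le u$, the process $\varphi(M_n)$ is a supermartingale, and $\E_x[\varphi(M_{\tau\wedge n})]\le\varphi(u(x))$. In the risk-seeking case, $\varphi\ge0$. In the risk-neutral case, we may assume that $\E_x[L_\tau]<\infty$, since otherwise $J(x,\tau)=-\infty$ by \eqref{eq:envelope}; then $M_{\tau\wedge n}$ has the integrable lower bound $-\alpha-L_\tau$. In both cases Fatou's lemma gives $\E_x[\varphi(M_\tau)]\le\varphi(u(x))$. The claim follows because $u\ge S$ implies $M_\tau\ge\mathcal R(\tau)$.

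(ii) Let $\tau=\tau_\theta$. The stopped process is now a martingale, so $\E_x[\varphi(M_{\tau\wedge n})]=\varphi(u(x))$. The term $\delta^{\tau\wedge n}u(X_{\tau\wedge n})$ is bounded, and $0\le L_{\tau\wedge n}\uparrow L_\tau$. Bounded and monotone convergence therefore give $\E_x[\varphi(M_\tau)]=\varphi(u(x))$. Since $M_\tau=\mathcal R(\tau)$, this proves the claim.
\end{proof}

\end{document}
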